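# A Counting Argument for Rumor Source Detection with Untruthful Answers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A snapshot of a rumor on a regular tree does not identify its source, but questioning the infected nodes helps even when they sometimes lie. Choi, Moon, Woo, Son, Shin and Yi stated two theorems on the number of questions sufficient for detection probability $1-\delta$, one for batch querying and one for interactive querying. We show that both are false as printed, and we give short proofs of corrected versions for the same two algorithms. For batch querying, a larger repetition count gives the claimed order of budget, and in fact any positive power of $1/\delta$ suffices. For interactive querying, the claimed budget suffices for small $\delta$ once its $\log\log$ divisor is deleted, and no algorithm can keep that divisor if lies occur. Both positive results follow from one bound on the distance between the source and the rumor center, which we prove by counting infection orders.

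## I. Introduction

The origin of a rumor is hard to locate after it has spread. On a $d$-regular tree with $d\ge3$, the best guess from a large snapshot, called the rumor center, is right less than a third of the time [2]. Choi et al. [1] asked how much is gained from a budget of $K$ questions. In *batch querying*, selected nodes are asked whether they are the source, and each answer is true with probability $p>1/2$. In *interactive querying*, nodes are also asked who infected them, and each such answer is true with probability $q>1/d$.

They proposed two algorithms, SB-Q$(r)$ and ID-Q$(r)$, where $r$ is the number of times a question is repeated. Their two main theorems concern the limit of a large snapshot, and we refer to them as follows. Logarithms are natural.

**Claim S** [1, Theorem 1]. With $r_S=\big\lfloor 1+\frac{3(1-p)^2\log K}{2e\log(d-1)}\big\rfloor$, SB-Q$(r_S)$ errs with probability at most $\delta$ if
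$$K\ge \frac{5(d-1)}{d-2}\cdot\frac{2/\delta}{(p-1/2)^2\log\log(2/\delta)}.\tag{1}$$
We read this for $\delta<2/e$, where the right side is positive.

**Claim I** [1, Theorem 2]. With $r_I=\big\lfloor 1+\frac{2d(1-q)^2\log\log K}{3(d-1)}\big\rfloor$, ID-Q$(r_I)$ errs with probability at most $\delta$ if
$$K\ge \frac{2d-3}{d}\cdot\frac{\log(7/\delta)}{(q-1/d)^3\log\log(7/\delta)}.\tag{2}$$

Neither claim can be proved as printed: they fail for every $p<1$ and every $q<1$, respectively. We prove corrected statements and show that the corrections are needed. The contributions are these.

- ***Distance to the rumor center.*** The source is at distance at least $l$ from the rumor center with probability at most $4^l/l!$, for every degree and every snapshot size. If the center is that far away, then the first $l$ infections head straight toward it with conditional probability at least $2^{-l}$. Unconditionally, they form a path with probability at most $2^l/l!$. Comparing the two numbers is the whole proof.

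- ***Batch querying.*** With a corrected repetition count, the budget (1) suffices for all small $\delta$. It suffices for all $\delta$ if its leading factor is replaced by a larger constant depending on $d$, which is the form announced in the introduction of [1]. We prove more: $1/\delta$ can be replaced by any positive power of $1/\delta$. Both the new count and the dependence on $d$ are necessary for SB-Q.

- ***Interactive querying.*** For small $\delta$, Claim I holds with its own repetition count and constant after $\log\log(7/\delta)$ is deleted. With a different count, $300\log(7/\delta)/(q-1/d)^2$ questions suffice for all parameters. For $q<1$, every algorithm needs $\Omega(\log(1/\delta))$ questions.

***Related work.*** Rumor centrality and its interpretation as a number of infection orders are due to Shah and Zaman [2]. The arguments of [1] import a distance bound of Khim and Loh [3], which adapts the method of Bubeck, Devroye and Lugosi [4]. That bound is proved through nested Pólya urns, their Beta limits, and two tail estimates for products of Beta variables. Matsuta and Uyematsu [5] computed the limiting distance distribution, and Moon [6] and Durant and Wagner [7] studied the analogous question for increasing trees. Fast decay of the distance is therefore known. We have not seen the counting proof given here, which needs no urns or limits.

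Addario-Berry et al. [8] showed that the $\exp(O(\sqrt{\log(1/\delta)}))$ most central nodes contain the source with probability $1-\delta$, uniformly in $d$. Their longer argument gives smaller candidate sets than those of SB-Q. Random labeling and the uniformity of the infection order given the snapshot are developed by Crane and Xu [9]; see also [10]. Treating noisy search as a biased walk on a tree goes back at least to Feige et al. [11], and our voting estimates are standard. The follow-up papers [12], [13] study a combined identity and direction question, which we do not consider. The proofs below do not invoke the theorems of any of these papers.

## II. Model and Preliminaries

### A. Model

***Rumor diffusion.*** The network is the infinite $d$-regular tree, $d\ge3$. The source $v_1$ is infected first. Given $v_1,\dots,v_i$, the node $v_{i+1}$ is uniform among the $(d-2)i+2$ uninfected nodes adjacent to them. This is the infection order of the SI model with independent exponential delays. The querier sees the tree $G_N$ spanned by $v_1,\dots,v_N$. She has no prior information about the source, which we express by giving the nodes of $G_N$ uniformly random labels.

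***Untruthful answers.*** Each question costs one unit of the integer budget $K$, and lies are independent across questions.

- In batch querying, an *identity question* asks a node whether it is the source. The answer is true with probability $p\in(1/2,1]$.
- In interactive querying, identity answers are always true. A node that is not the source may also be asked a *direction question*. It names its *parent*, the neighbor nearer to $v_1$, with probability $q\in(1/d,1]$. Otherwise it names a uniformly random other neighbor.

For finite $N$, uninfected nodes answer by the same rules, and the querier can simulate their answers herself. For fixed $K$, the probability that either algorithm meets such a node tends to zero as $N\to\infty$.

***Goal.*** We bound the probability $P_e$ that the returned node is not $v_1$. Our bounds do not depend on $N$, so they also hold in the limit considered in [1].

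### B. Preliminaries: Counting Infection Orders

Let $T^v_u$ be the size of the subtree at $u$ when $G_N$ is rooted at $v$. The *rumor centrality* of $v$ is
$$R(v)=N!\Big/\prod_{u\in G_N}T^v_u .$$
The *rumor center* $v_{RC}$ maximizes $R$, with ties broken at random. An ordering of $G_N$ is *permitted* if each of its initial segments is connected. We recall three standard facts, with proofs.

**(F1)** *Given $G_N$, the infection order is uniform among the permitted orders.*

A labeled tree together with a permitted order has probability
$$\frac1{N!}\prod_{i=1}^{N-1}\frac{f_i}{(d-2)i+2},$$
where $f_i$ is the number of uninfected neighbors of the parent of $v_{i+1}$ just before $v_{i+1}$ is infected. Grouping the factors by parent gives $\prod_i f_i=d\prod_u\frac{(d-1)!}{(d-\deg u)!}$, with degrees taken in $G_N$. This does not depend on the order.

**(F2)** *There are $R(v)$ permitted orders starting at $v$. Given $G_N$ and $v_1,\dots,v_i$, a remaining node $u\in G_N$ adjacent to them is infected next with probability $T^{v_1}_u/(N-i)$.*

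A rooted forest with $m$ nodes and subtree sizes $T_u$ has $m!/\prod_uT_u$ orderings in which parents precede children. Indeed, by induction, the number starting at a given root $u$ is this quantity times $T_u/m$, and these fractions sum to one. Apply this to $G_N$, and then, using (F1), to the forest of remaining nodes.

**(F3)** *For adjacent $u,w\in G_N$, we have $R(w)/R(u)=T^u_w/(N-T^u_w)$.*

Moving the root from $u$ to $w$ changes only the subtree sizes at $u$ and $w$, from $N$ and $T^u_w$ to $N-T^u_w$ and $N$.

Let $D$ be the distance between $v_1$ and $v_{RC}$. The positive results use nothing about the diffusion except the following bound.

**Proposition 1.** *For all $d\ge3$, $N\ge1$, integers $l\ge0$ and real $z\ge1$,*
$$\mathbb P[D\ge l]\le \frac{4^l}{l!}\qquad\text{and}\qquad \mathbb E[z^D]\le e^{4z}.$$

All propositions and theorems are proved in Section V.

## III. Detection by Batch Queries

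Throughout the batch analysis, $\varepsilon=p-1/2$.

### A. Algorithm

**SB-Q$(r)$**, for $1\le r\le K$:

1. Take as candidates the $\lfloor K/r\rfloor$ nodes nearest to $v_{RC}$, choosing uniformly at random within the last layer.
2. Ask each candidate the identity question $r$ times. Let $\hat V$ consist of those who say "yes" at least $r/2$ times.
3. Return the most central node of $\hat V$, or the most central candidate if $\hat V$ is empty. Uninfected nodes have centrality zero.

The radius formula in the pseudocode of [1] can select a few more nodes than the budget pays for. Step 1 respects the budget, as in [13, Definition 1]. The counterexamples below apply to either version.

### B. Detection Performance

There are two ways to fail: a majority is wrong, or the source is not a candidate.

**Proposition 2.** *For every $m\ge1$, SB-Q$(r)$ satisfies*
$$P_e\le \frac Kr\,e^{-2r\varepsilon^2}+e^{4(d+1)^m}\Big(\frac rK\Big)^m .$$

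Choosing $r$ gives the corrected form of Claim S.

**Theorem 1.** *For all integers $d\ge3$ and $k\ge1$ there is a constant $C=C(d,k)$ with the following property. For every $N$, $p\in(1/2,1]$ and $\delta\in(0,1)$, SB-Q$(r)$ with $r=\lceil k\varepsilon^{-2}\log(K\varepsilon^2)\rceil$ has $P_e\le\delta$ whenever*
$$K\ge \frac{C\,\delta^{-1/k}}{(p-1/2)^2}.$$
*In particular, with $k=2$:*

*(a) the budget (1) suffices for all $\delta\le\delta_0(d)$;*

*(b) the budget (1), with $5(d-1)/(d-2)$ replaced by $C(d,2)$, suffices for all $\delta<2/e$.*

The next theorem shows why Claim S had to be changed.

**Theorem 2.** *Let $N\ge2$.*

*(a) SB-Q$(r)$ has $P_e\ge(1-p)^r/4$, and SB-Q$(r_S)$ has $P_e\ge(1-p)K^{-1/6}/4$. Hence, for every $d$ and every $p<1$, Claim S fails for all small $\delta$, whatever its leading constant.*

*(b) If $d>K$, then SB-Q$(r)$ has $P_e\ge1/4-K/d$ for every $r$. Hence, for fixed $\delta<1/4$ and large $d$, no repetition count makes (1) sufficient.*

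For example, take $d=3$, $p=0.7$ and $\delta=0.05$. Then $K=8000$ satisfies (1), but $r_S=1$ and $P_e\ge0.075$.

The argument in [1] breaks when $r_S$ is substituted into the term $e^{-\varepsilon^2\log r}$. This gives only a negative power of $\log K$, while the proof continues with $e^{-\Theta(\log K\log\log K)}$.

## IV. Detection by Interactive Queries

Throughout the interactive analysis, $\varepsilon=q-1/d$.

### A. Algorithm

**ID-Q$(r)$** starts at $v_{RC}$ and repeats the following round while the budget allows.

1. Ask the current node the identity question. If it is the source, return it.
2. Otherwise, ask it the direction question $r$ times. Move to the neighbor named most often, breaking ties uniformly at random.

When the budget runs out, it returns the current node. We charge $r+1$ for a round, whereas the pseudocode of [1] charges $r$. All results below hold under either convention.

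### B. Detection Performance

Let $\eta$ be the probability that the vote in a round fails to select the parent.

**Proposition 3.** *Let $n=\lfloor (K-1)/(r+1)\rfloor$, so that $n\ge K/(r+1)-1$. For every $z\ge1$, ID-Q$(r)$ satisfies*
$$P_e\le e^{4z}\Big(\frac1z+\eta z\Big)^n .$$

Three choices of $z$ give the corrected forms of Claim I.

**Theorem 3.** *Let $d\ge3$. In each of the following cases, $P_e\le\delta$ for every $N$.*

*(a) For any $q\in(1/d,1]$ and $\delta\in(0,1)$, use ID-Q$(\lceil16/\varepsilon^2\rceil)$ with*
$$K\ge\frac{300\log(7/\delta)}{(q-1/d)^2}.$$

*(b) For $q<1$ and $\delta\le\delta_0(d,q)$, use ID-Q$(r_I)$ with*
$$K\ge\frac{2d-3}{d}\cdot\frac{\log(7/\delta)}{(q-1/d)^3}.\tag{3}$$

*(c) For $q=1$ and $\delta\le\delta_0(d)$, use ID-Q$(r_I)$ with the budget (2).*

Thus the $\log\log$ gain is available when nobody lies. Otherwise it is not.

**Theorem 4.** *(a) Let $N\ge K+2$. Every interactive algorithm with budget $K$ has*
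$$P_e\ge\frac14\Big(\frac{1-q}{4}\Big)^K .$$
*Hence, for every $d$ and every $q<1$, Claim I fails for all small $\delta$, whatever the algorithm and the leading constant.*

*(b) The restriction to small $\delta$ in Theorem 3(b) is needed. Fix $d$ and $\delta<1/12$, and let $K$ be the least integer satisfying (3). If $q$ is close enough to $1/d$, then ID-Q$(r_I)$ has $P_e\ge1/12$ for all $N\ge2$.*

Here the argument in [1] breaks when Hoeffding bounds, which are of order $e^{-\Theta(K)}$ at each fixed distance, are summed to a bound of order $e^{-\Theta(K\log K)}$.

## V. Proofs of Results

### A. Proof of Proposition 1

The first bound is trivial unless $1\le l<N$. Let $E$ be the event that $v_{i+1}$ is adjacent to $v_i$ for all $i=1,\dots,l$. For $i\ge2$, the newly infected node $v_i$ has $d-1$ uninfected neighbors. Since $d-1\le2(d-2)$,
$$\mathbb P[E]=\prod_{i=2}^{l}\frac{d-1}{(d-2)i+2}\le\prod_{i=2}^l\frac2i\le\frac{2^l}{l!}.$$

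Now condition on $G_N$, $v_1$ and $v_{RC}$, and suppose that $D\ge l$. Let $u_0,\dots,u_D$ be the path from $v_1$ to $v_{RC}$. Since $R(u_D)\ge R(u_{D-1})$, (F3) gives $T^{v_1}_{u_D}\ge N/2$. The subtrees along the path are nested, so $T^{v_1}_{u_i}\ge N/2$ for every $i$. By (F2), the first $l$ nodes infected after the source are $u_1,\dots,u_l$, in this order, with conditional probability
$$\prod_{i=1}^l\frac{T^{v_1}_{u_i}}{N-i}\ge2^{-l}.$$
In that case $E$ occurs. Therefore $2^{-l}\,\mathbb P[D\ge l]\le\mathbb P[E]\le2^l/l!$.

Finally, $\mathbb E[z^D]\le\sum_{l\ge0}z^l4^l/l!=e^{4z}$. ∎

### B. Proof of Proposition 2

One voting lemma serves both algorithms. It is proved in the Appendix.

**Lemma 1.** *Consider $r$ independent votes among $h\ge2$ options. Each vote goes to the true option with probability $1/h+\varepsilon$, where $\varepsilon>0$, and otherwise to a uniformly random false option. The probability that some false option gets at least as many votes as the true one is at most*
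$$\min\Big\{(h-1)\,e^{-r\varepsilon^2h/(h-1)},\ \frac{2}{r\varepsilon^2}\Big\}.$$

Take $h=2$. Except with probability at most $(K/r)e^{-2r\varepsilon^2}$, every candidate gives a strict majority of true answers. If the source is also a candidate, then $\hat V=\{v_1\}$ and the algorithm succeeds.

A ball of radius $D$ has at most $(d+1)^D$ nodes. So the source is a candidate unless $(d+1)^D>K/r$. By Markov's inequality and Proposition 1 with $z=(d+1)^m$, that event has probability at most $e^{4(d+1)^m}(r/K)^m$. ∎

### C. Proof of Theorem 1

Put $\Lambda=K\varepsilon^2$, so that $\Lambda\ge C\delta^{-1/k}\ge C$. Taking $C\ge3$, we have
$$k\varepsilon^{-2}\log\Lambda\le r\le2k\varepsilon^{-2}\log\Lambda .$$
Thus $K/r\le\Lambda$ and $r/K\le2k\log\Lambda/\Lambda$. In particular, $r\le K$ if $C$ is large. Proposition 2 with $m=k+1$ gives
$$P_e\le\Lambda^{1-2k}+e^{4(d+1)^{k+1}}\Big(\frac{2k\log\Lambda}{\Lambda}\Big)^{k+1}.$$
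Since $(\log\Lambda)^{k+1}/\Lambda$ is bounded for $\Lambda\ge3$, the right side is at most $(C/\Lambda)^k\le\delta$ for a large enough $C=C(d,k)$.

For (a), the budget (1) gives $\Lambda\ge10/(\delta\log\log(2/\delta))$, which exceeds $C(d,2)\delta^{-1/2}$ for small $\delta$. For (b), use $x/\log\log x\ge\sqrt x$ with $x=2/\delta>e$. ∎

### D. Proof of Proposition 3

Let $w_0=v_{RC},w_1,\dots$ be the nodes visited. The budget pays for $n$ rounds and one more identity question. So the algorithm succeeds if $v_1$ is among $w_0,\dots,w_n$.

Set $Y_i=0$ if the source has been reached within $i$ moves, and $Y_i=z^{\operatorname{dist}(w_i,v_1)}$ otherwise. Each move increases the distance by one with probability $\eta$, and otherwise decreases it by one. Hence
$$\mathbb E[Y_{i+1}\mid\text{past}]\le(1/z+\eta z)\,Y_i .$$
Failure implies $Y_n\ge1$, and $Y_0\le z^D$. Therefore
$$P_e\le\mathbb E[Y_n]\le(1/z+\eta z)^n\,\mathbb E[z^D],$$
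and Proposition 1 finishes the proof. ∎

### E. Proof of Theorem 3

Write $L=\log(7/\delta)\ge\log7$.

(a) Lemma 1 with $h=d$ gives $\eta\le1/8$. Since $r+1\le18/\varepsilon^2$, we have $n\ge300L/18-1\ge16L$. Proposition 3 with $z=2$ gives
$$P_e\le e^8(3/4)^{16L}\le e^{8-4.6L}\le7e^{-L}=\delta,$$
where the last inequality uses $3.6\log7>8-\log7$.

(b) Fix $d$ and $q<1$, and let $K\to\infty$. Then $r=r_I\to\infty$, $r=O(\log\log K)$ and $n\sim K/r$. Put $\gamma=d\varepsilon^2/(d-1)$ and $z=e^{\gamma r/2}$. This $z$ is at most a fixed power of $\log K$, so $z=o(K)$. Lemma 1 gives $\eta\le(d-1)/z^2$, so $1/z+\eta z\le d/z$. By Proposition 3,
$$\log P_e\le4z+n\Big(\log d-\frac{\gamma r}{2}\Big)=-\Big(\frac\gamma2-o(1)\Big)K .$$

Put $\beta=d\varepsilon^3/(2d-3)$. Then $\beta<\gamma/2$, because $\varepsilon<1-\frac1d<\frac{2d-3}{2d-2}$. So $P_e\le e^{-\beta K}$ for all $K\ge K_0(d,q)$. Condition (3) says that $\beta K\ge L$. For small $\delta$ it forces $K\ge K_0$, and then $P_e\le e^{-L}\le\delta$.

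(c) Here $r_I=1$, $\eta=0$ and $n\ge K/2-1$. For $n\ge4$, taking $z=n/4$ gives $P_e\le(4e/n)^n$. Condition (2) reads $K\ge\kappa L/\log L$, where $\kappa=(2d-3)d^2/(d-1)^3>2$. As $\delta\to0$, it follows that $n\log\frac{n}{4e}\ge(\kappa/2-o(1))L$. This exceeds $L$ for small $\delta$. ∎

### F. Proof of Theorem 2

The lower bounds use the fact that a short list cannot be sure to contain the source. The proof is in the Appendix.

**Lemma 2.** *Let $1\le M<N$. If a set $S$ of at most $M$ nodes is chosen using only the snapshot and independent randomness, then $\mathbb P[v_1\notin S]\ge4^{-M}$.*

(a) Let $f$ be the node that SB-Q returns if $\hat V$ is empty. It does not depend on the answers, so $\mathbb P[f\ne v_1]\ge1/4$ by Lemma 2. Draw the source's $r$ answers in advance. Independently of $f$, they are all "no" with probability $(1-p)^r$, and then $v_1\notin\hat V$. If both events occur, the algorithm fails. Hence $P_e\ge(1-p)^r/4$.

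For $p<1$, the definition of $r_S$ gives $(1-p)^{r_S}\ge(1-p)K^{-\theta}$, where
$$\theta=\frac{3(1-p)^2\log\frac1{1-p}}{2e\log(d-1)}\le\frac{3}{4e^2\log2}<\frac16 .$$
Here we used $t^2\log(1/t)\le1/(2e)$. The least $K$ allowed by (1) is $O(1/\delta)$. For that $K$ we get $P_e=\Omega(\delta^{1/6})$, which exceeds $\delta$ for small $\delta$.

(b) If $d>K$, the candidates are $v_{RC}$ and fewer than $K$ of its $d$ neighbors, chosen uniformly. By Lemma 2, they include $v_1$ with probability at most $3/4+K/d$. The right side of (1) is bounded in $d$, so a single $K$ satisfies (1) for every $d$. Now let $d\to\infty$. ∎

### G. Proof of Theorem 4

Put $\lambda=d(1-q)/(d-1)\ge1-q$. A direction answer can be generated by tossing a coin. With probability $\lambda$ the answer is *noise*, meaning a uniform choice among all $d$ neighbors. Otherwise it is the parent.

(a) We use only that the algorithm asks at most $K$ direction questions, and that it queries or returns at most $K+1$ nodes. This covers ID-Q under both cost conventions.

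Draw $K$ coins and $K$ uniform choices in advance. Imagine the run in which every identity answer is "no" and the direction answers are the successive uniform choices. Let $S$ be the set of nodes queried or returned in this run. It depends only on the snapshot and independent randomness, so $\mathbb P[v_1\notin S]\ge4^{-(K+1)}$ by Lemma 2.

Independently, all the coins select noise with probability $\lambda^K$. If both events occur, the actual run equals the imagined one and fails. Hence $P_e\ge\lambda^K4^{-(K+1)}$, which gives the stated bound. The least $K$ allowed by (2) is $o(\log(1/\delta))$. For that $K$ we get $P_e\ge\delta^{o(1)}$, which exceeds $\delta$ for small $\delta$.

(b) As $\varepsilon\to0$, we have $K=O(\varepsilon^{-3})$ and so $r_I\varepsilon\to0$. A round in which every answer is noise moves to a uniform neighbor. Since $1-\lambda=d\varepsilon/(d-1)$, for small $\varepsilon$ each round moves toward the source with probability at most
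$$1/d+r_I(1-\lambda)\le2/5 .$$
By the gambler's ruin formula, such a walk started away from the source ever reaches it with probability at most $(2/5)/(3/5)=2/3$. Lemma 2 gives $\mathbb P[D\ge1]\ge1/4$, so $P_e\ge1/12$. ∎

## VI. Conclusion

The two budget theorems of [1] are false as printed, but their main message survives. For fixed degree and noise level, batch querying needs no more than a small power of $1/\delta$ questions, and interactive querying needs $\Theta(\log(1/\delta))$. Both upper bounds follow from counting the infection orders that begin with a path, together with Markov's inequality. We have not optimized the constants, and $C(d,k)$ in particular is large.

## Appendix

### A. Proof of Lemma 1

Let $a=1/h+\varepsilon$ and $b=(1-a)/(h-1)$, so that $a-b=\varepsilon h/(h-1)$. We may assume $b>0$. Let $Z_1$ count the votes for the true option and $Z_2,\dots,Z_h$ the others.

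For $j\ne1$ and $t=\sqrt{a/b}$,
$$\mathbb P[Z_j\ge Z_1]\le\mathbb E\big[t^{Z_j-Z_1}\big]=\big(1-(\sqrt a-\sqrt b)^2\big)^r .$$
By Cauchy–Schwarz,
$$(\sqrt a+\sqrt b)^2\le\Big(1+\frac1{h-1}\Big)\big(a+(h-1)b\big)=\frac h{h-1}.$$
Hence $(\sqrt a-\sqrt b)^2=(a-b)^2/(\sqrt a+\sqrt b)^2\ge\varepsilon^2h/(h-1)$. A union bound over $j$ gives the first estimate.

For the second, let $Q=\sum_j(Z_j-\mathbb EZ_j)^2$. Then $\mathbb E[Q]\le\sum_j\mathbb EZ_j=r$. If $Z_j\ge Z_1$ for some $j\ne1$, the deviations of $Z_j$ and $Z_1$ from their means differ by at least $r(a-b)\ge r\varepsilon$. In that case $Q\ge r^2\varepsilon^2/2$, and Markov's inequality applies. ∎

### B. Proof of Lemma 2

Condition on $G_N$, on $S$, and on the unordered set $W$ of the first $n=M+1$ infected nodes. The ways to continue an order beyond $W$ do not depend on the order inside $W$. So by (F1) and (F2), the source is $v\in W$ with probability proportional to $R_W(v)$, its rumor centrality in the tree spanned by $W$.

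Choose $w\in W\setminus S$ and root $W$ at $w$. On the path from $w$ to a node $v$ at distance $l$, the $i$-th node after $w$ has subtree size at most $n-i$. Applying (F3) along this path gives
$$\frac{R_W(v)}{R_W(w)}\le\prod_{i=1}^l\frac{n-i}{i}=\binom{n-1}{l}\le2^M .$$
Thus $v_1=w$ with conditional probability at least $1/((M+1)2^M)\ge4^{-M}$. ∎
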